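# On the Global Purity of Overlapping Neural Network Preimage Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Verifiers based on random forests describe the preimage of a neural network by a union of boxes and certify each box separately. Boxes from different trees overlap, so it is unclear what these certificates say about the union. We determine the worst case. Suppose that every box is a leaf of depth at most $D\ge2$ and is wrong on at most a fraction $\epsilon\le1/2$ of its volume. Over all input dimensions and forest sizes, the smallest possible fraction of correct points in the union is $\exp(-\Theta(D\epsilon^{1/D}))$, with absolute constants. A single neuron attains this rate. For trees that split at midpoints the error is nearly linear in $\epsilon$, and there is a sharp threshold at $\epsilon=2^{-D}$. These results give a dimension-free form of Solyanik's estimate for the strong maximal function and a nearly exact form of decision list compression.

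## 1 Introduction

The preimage of an output property under a deep neural network (DNN) describes where the network can be trusted. Computing it exactly is #P-hard (Marzari et al. 2023), which has motivated sound approximations (Kotha et al. 2023; Zhang, Wang, and Kwiatkowska 2024) and probabilistic ones (Marzari et al. 2024).

Recently, Marzari et al. (2025) proposed `RF-ProVe`. It collects the positive leaves of many shallow trees, tests each leaf by resampling, and returns those that pass. Its outputs are compact and may overlap. The test, based on Wilks (1942), concerns one leaf at a time, whereas the user relies on their union.

For disjoint leaves the distinction is harmless. Overlapping leaves, however, can share their correct points while each contributes new incorrect ones. Enough arbitrary sets of this kind have a union that is almost entirely wrong. Leaves are more structured, since they are boxes and constrain few coordinates. We therefore ask: *how pure must a union of pure leaves be, and does bounded depth give a guarantee that is independent of the input dimension and of the number of trees?*

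We show that it does, and we find the rate. The proof compares the input distribution with a version in which coordinates are erased at random. Erasure pays both for overlaps between leaves that use different coordinates and for overlaps between leaves that use different thresholds.

Our contributions are the following:

- For $D\ge2$ and $0<\epsilon\le1/2$, the worst-case purity $P_D(\epsilon)$ of a union of depth-$D$ leaves of error at most $\epsilon$ satisfies (Theorems 9 and 10)
$$\exp\big(-120\,D\epsilon^{1/D}\big)\ \le\ P_D(\epsilon)\ \le\ \exp\big(-\tfrac15D\epsilon^{1/D}\big).$$
- For midpoint splits and $\epsilon=2^{-k}$ with $k\ge D$, we determine the worst-case error within a factor $\sqrt{8D}$. The same argument bounds the number of leaves needed to cover most of the union (Theorem 5).
- We show that the filter of `RF-ProVe` does not imply the global error bound stated for it, and we describe a change that does.

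## 2 Preliminaries and Related Work

Let $\mathcal X=[0,1]^N$, and let $\Gamma\subseteq\mathcal X$ be the preimage of the desired property. Our guarantees use only that $\Gamma$ is measurable. A set $A$ of positive volume has *error* and *purity*
$$\mathrm{err}(A)=\frac{\mathrm{Vol}(A\setminus\Gamma)}{\mathrm{Vol}(A)},\qquad \mathrm{pur}(A)=1-\mathrm{err}(A).$$
A *box* is a product $b=I_1\times\dots\times I_N$ of closed subintervals of $[0,1]$ of positive length. Its *support* is $S(b)=\{i:I_i\ne[0,1]\}$, and its *width* is $|S(b)|$. A leaf of depth at most $D$ has width at most $D$. We ignore sets of volume zero.

### Local and Global Purity

**Definition 1 ($(D,\epsilon)$-family).** A $(D,\epsilon)$-family is a finite nonempty set $\mathcal B$ of boxes, each of width at most $D$ and error at most $\epsilon$.

**Definition 2 (Global Purity Problem).**

**Input:** A depth $D$ and a tolerance $\epsilon\in(0,1)$.

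**Output:** The infimum $P_D(\epsilon)$ of $\mathrm{pur}(\bigcup\mathcal B)$ over all $N$, all $\Gamma$, and all $(D,\epsilon)$-families $\mathcal B$.

For $m$ boxes, the union bound gives error at most $m\epsilon$. The closest bound that does not involve $m$ comes from harmonic analysis, where the reciprocal of the worst-case purity is known as a sharp Tauberian constant. Solyanik (1993) showed that for boxes in a fixed dimension $N$ the worst-case error has order $\epsilon^{1/N}$. Hagelstein and Parissis (2014) obtained the explicit bound
$$\mathrm{pur}\Big(\bigcup\mathcal B\Big)\ge\Big(1+\frac{4\epsilon^{1/N}}{1-\epsilon^{1/N}}\Big)^{-N}$$
by treating one coordinate at a time. Sharp exponents are now also known for balls (Mukherjee 2026) and their lattice analogues (Huang 2026). All these estimates deteriorate as $N$ grows. Applying them to each support separately does not remove this dependence, because there are $\binom ND$ supports of size $D$. We adapt the coordinatewise argument of Hagelstein and Parissis in Lemma 7, and their half-space example in Theorem 10.

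A second line of work concerns formulas over uniform bits. Lovett, Wu, and Zhang (2020) proved that a decision list of width $D$ is approximated with error $\gamma$ by $(2+\frac1D\log\frac1\gamma)^{O(D)}$ of its rules. Their bound is optimal up to the constant in the exponent. They compare the probability that a rule fires first with its behavior under a random restriction, an approach developed further by Rossman (2021). Lemma 3 is a comparison of this kind. It holds on every finite product space with no dependence on the alphabet sizes, which is what arbitrary thresholds require. On bits it gives the optimal exponent.

## 3 From Pure Leaves to Pure Forests

We first treat conjunctions over finite alphabets, which settles midpoint splits. We then reduce arbitrary boxes to conjunctions, and finally show that the resulting rate is optimal.

### Random Erasures

Let $\Omega=\Omega_1\times\dots\times\Omega_N$ be finite, with a product probability measure $\mu=\pi_1\otimes\dots\otimes\pi_N$ of full support. Fix $\phi:\Omega\to[0,1]$, representing the incorrect fraction of each cell. A *term* $C$ assigns values to some coordinates. Their number $|C|$ is its width, and its error is $\mathrm{err}(C)=\mathbb E_\mu[\phi\mid C]$.

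For $\sigma\in(0,1]$, define $\mu_\sigma$ on $\Omega^*=\prod_i(\Omega_i\cup\{*\})$ as follows. Draw a point from $\mu$, keep each coordinate independently with probability $\sigma$, and replace the others by $*$. We identify a term with the set of points of $\Omega^*$ that have all its assigned values. Thus $\mu_1=\mu$ and $\mu_\sigma(C)=\sigma^{|C|}\mu(C)$.

**Definition 3 (Admissible pair).** A pair $(s,\sigma)\in(0,1]^2$ is admissible if, for every $i$ and every $a:\Omega_i\to[0,1]$,
$$1-\sigma+\sigma\,\mathbb E_{\pi_i}[a^s]\ \ge\ (\mathbb E_{\pi_i}a)^s.\tag{1}$$

**Lemma 1.** *For $s\in(0,1]$, the pair $(s,s)$ is always admissible. If all coordinates are uniform bits, then $(s,\,2-2^{1-s})$ is admissible.*

*Proof.* The first claim follows from $a^s\ge a$ and from $u^s\le1-s+su$ for $u\ge0$.

For the second, put $z=a^s\in[0,1]^2$. The left side of (1) is affine in $z$. The right side is the $L^{1/s}$ norm of $z$, which is convex. It therefore suffices to check the four corners. At $(0,0)$ the inequality says $\sigma\le1$, and at the other three it is an equality. ∎

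**Lemma 2.** *Let $U\subseteq\Omega^*$ be a union of terms.*

*(a) If $(s,\sigma)$ is admissible, then $1-\mu_\sigma(U)\ge(1-\mu(U))^s$.*

*(b) If the terms have width at most $D$, then for all $\kappa,\sigma\in(0,1]$,*
$$\mu_\sigma(U)\le\mu(U)\qquad\text{and}\qquad\mu_{\kappa\sigma}(U)\ge\kappa^D\mu_\sigma(U).$$

*Proof.* (a) We use induction on $N$. For $N=0$ the two sides are both $0$ or both $1$. Otherwise, setting the last coordinate to $v\in\Omega_N\cup\{*\}$ leaves a family of terms on the other coordinates. Let $a(v)$ be the probability, without erasures, that none of them holds.

The terms that survive $v=*$ survive every value of $v$, so $a(v)\le a(*)$. If $a(*)=0$, then $\mu(U)=1$ and there is nothing to prove. Otherwise, the induction hypothesis and (1) applied to $a/a(*)$ give
$$1-\mu_\sigma(U)\ge(1-\sigma)a(*)^s+\sigma\,\mathbb E_{\pi_N}[a^s]\ge(\mathbb E_{\pi_N}a)^s=(1-\mu(U))^s.$$

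(b) Erasing coordinates never makes a term true, which gives the first inequality. For the second, draw $y\sim\mu_\sigma$ and then keep each coordinate with probability $\kappa$. If $y$ satisfies a term, that term survives with probability at least $\kappa^D$. ∎

**Lemma 3 (First satisfied term).** *Let $C_1,\dots,C_m$ be terms, and put $A_j=C_j\setminus\bigcup_{l<j}C_l$ and $r_j=\mu(A_j)/\mu(C_j)$. For every admissible $(s,\sigma)$,*
$$\mu_\sigma(A_j)\ \ge\ \sigma^{|C_j|}\,\mu(C_j)\,r_j^{\,s}.$$

*Proof.* Condition on $C_j$, an event of $\mu_\sigma$-probability $\sigma^{|C_j|}\mu(C_j)$. The other coordinates keep their product law. Each earlier term is either contradicted or reduces to a possibly empty term on those coordinates. Without erasures, none of the reduced terms holds with probability $r_j$. By Lemma 2(a), this probability is at least $r_j^s$ with erasures. ∎

**Corollary 4.** *Let $U$ be the union of a family of terms of width at most $D$. For $y\in U$, let $g(y)$ be the smallest error of a term of the family containing $y$. For every admissible $(s,\sigma)$,*
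$$\int_U\phi\,d\mu\ \le\ \sigma^{-D}\int_Ug^{1-s}\,d\mu_\sigma.\tag{2}$$
*In particular, if all the terms have error at most $t$, then*
$$\int_U\phi\,d\mu\ \le\ t^{1-s}\sigma^{-D}\mu(U).\tag{3}$$

*Proof.* Order the terms by increasing error, so that $g=\mathrm{err}(C_j)$ on $A_j$. Since $A_j\subseteq C_j$ and $\phi\le1$, Lemma 3 gives
$$\int_{A_j}\phi\,d\mu\le\mu(C_j)\min\{\mathrm{err}(C_j),r_j\}\le\mu(C_j)\,\mathrm{err}(C_j)^{1-s}r_j^s\le\sigma^{-D}\,\mathrm{err}(C_j)^{1-s}\mu_\sigma(A_j).$$
Summing over $j$ proves (2). Lemma 2(b) then gives (3). ∎

For $t=\epsilon\le e^{-D}$ and $s=\sigma=D/\ln(1/\epsilon)$, inequality (3) bounds the error of the union by $\epsilon\,(e\ln(1/\epsilon)/D)^D$. This applies to any set of equality rules over independent categorical features.

### Midpoint Splits

A *midpoint tree* halves the current interval of one coordinate at each node. A leaf of depth at most $D$ prescribes at most $D$ binary digits of the input. These digits are independent uniform bits, so each leaf is a term of width at most $D$.

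**Theorem 5 (Purity and compactness for midpoint splits).** *Let $k\ge D\ge1$ be integers, and put*
$$\ell=k+D,\qquad M=\frac{\ell^{\ell}}{k^kD^D},\qquad Q=2^{-\ell}M.$$
*Let $U$ be the union of a finite nonempty family of midpoint leaves of depth at most $D$.*

*(a) If every leaf has error at most $2^{-k}$, then $\mathrm{err}(U)\le Q$.*

*(b) Some subfamily of at most $M$ leaves covers at least a fraction $1-Q$ of $U$.*

*(c) There are a ReLU network and a family of $\binom\ell D\ge M/\sqrt{8D}$ such leaves, each of error $2^{-k}$, with $\mathrm{err}(U)\ge Q/\sqrt{8D}$. Every subfamily containing at most half of these leaves misses at least a fraction $Q/(2\sqrt{8D})$ of $U$.*

*Proof.* Let $\Omega$ record the first $D$ digits of each coordinate, and let $\phi$ be the error of the corresponding cell. Choose $s\in(0,1]$ with $2^{-s}=k/\ell$, and put $\sigma=2-2^{1-s}=2D/\ell$. This pair is admissible by Lemma 1.

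(a) By (3),
$$\mathrm{err}(U)\le2^{-k}(\ell/k)^k(\ell/2D)^D=Q.$$

(b) Order the leaves arbitrarily and let $p_j=\mu(A_j)$. Since $\mu(C_j)=2^{-|C_j|}$, Lemma 3 reads $\mu_\sigma(A_j)\ge(2^s-1)^{|C_j|}p_j^s$. Here $2^s-1=D/k\le1$. Summing over $j$ and using Lemma 2(b), we obtain
$$\sum_jp_j^s\le(k/D)^D\mu(U).$$
Keep the leaves with $p_j\ge2^{-\ell}$. Their number is at most $2^{\ell s}(k/D)^D=M$. The remaining $p_j$ sum to at most $2^{-\ell(1-s)}(k/D)^D\mu(U)=Q\,\mu(U)$.

(c) Take $N=\ell$, let $K(x)$ count the coordinates that are at least $1/2$, and put $\Gamma=\{K\ge D+1\}$. This set is obtained by thresholding the $(D+1)$-st largest coordinate at $1/2$. A ReLU network computes that coordinate by sorting with maxima and minima.

For each set of $D$ coordinates, take the leaf on which all of them are at least $1/2$. Its error is $2^{-k}$. The set $U\setminus\Gamma=\{K=D\}$ consists of $\binom\ell D$ cubes of volume $2^{-\ell}$, each covered by exactly one leaf. All the claims now follow from the standard bound $\binom\ell D\ge M\sqrt{\ell/(8kD)}$ (MacWilliams and Sloane 1977, Chapter 10, Lemma 7). ∎

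The proof of (b) works for any order of the terms, and it retains the first satisfied term outside a set of measure $Q$. It therefore compresses any decision list of width $D$ to $M$ rules and a default rule, with error at most $Q$. By (c), for compression by deleting rules, the size and the error cannot both be improved by more than a factor $O(\sqrt D)$.

Pinsker's inequality gives
$$Q\le\exp\big(-(k-D)^2/(2\ell)\big).\tag{4}$$
Hence $4^{D+O(\sqrt D)}$ rules suffice for any fixed error. It also locates the tolerance at which local purity starts to imply global purity.

**Corollary 6 (Sharp threshold).** *Fix $c>0$, and consider families of midpoint leaves of depth at most $D$ and error at most $2^{-cD}$, as $D\to\infty$. If $c>1$, every union has error $e^{-\Omega(D)}$. If $c<1$, some union has purity $e^{-\Omega(D)}$.*

*Proof.* For $c>1$, apply Theorem 5(a) and (4) with $k=\lfloor cD\rfloor$.

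For $c<1$, choose $\beta\in(0,1/2)$ with binary entropy $1-c$. Use the leaves of Theorem 5(c) with $N=2D$, but take $\Gamma=\{K>(1+\beta)D\}$. Each leaf has error $\Pr[\mathrm{Bin}(D,1/2)\le\beta D]\le2^{-cD}$. The union has volume at least $1/2$, while $\mathrm{Vol}(\Gamma)\le e^{-\beta^2D}$ by Hoeffding's inequality. ∎

### Theoretical Guarantees for Arbitrary Splits

Fix a $(D,\epsilon)$-family $\mathcal B$, and cut each axis at all endpoints of its boxes. Let $\Omega_i$ be the resulting set of segments, weighted by length, and let $\phi$ be the error of each grid cell.

Each box $b$ is a disjoint union of terms that assign exactly the coordinates in $S(b)$. We call them the *terms of $b$*, and we regard $b$ as their union in $\Omega^*$. Let $U$ and $g$ be as in Corollary 4 for the family of all these terms, and put
$$U_t=\{y\in U:g(y)\le t\}.$$
A term of a nearly pure box may be entirely wrong, so (3) does not apply directly. The next lemma shows that the terms of small error nevertheless cover most of $U$, even after erasures.

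**Lemma 7.** *Let $t>\epsilon$, $\eta=(\epsilon/t)^{1/D}$ and $\kappa=(1-\eta)/(1+\eta)$. For every $\sigma\in(0,1]$,*
$$\mu_\sigma(U_t)\ge\kappa^D\mu_\sigma(U).$$

*Proof.* We rebuild every box from its good terms, one coordinate at a time. Let $b^0$ be the union of the terms of $b$ with error at most $t$. Then $U_t=\bigcup_bb^0$, and Markov's inequality gives the strict bound $\mu(b\setminus b^0)<\eta^D\mu(b)$.

For $i=1,\dots,N$, define $b^i$ as follows. If $i\notin S(b)$, put $b^i=b^{i-1}$. If $i\in S(b)$, group the terms of $b$ into *rows*, two terms being in the same row when they agree outside coordinate $i$. Let $b^i$ be the union of the rows $\rho$ with $\mu(\rho\setminus b^{i-1})\le\eta\,\mu(\rho)$. Summing over the other rows gives $\mu(b\setminus b^i)\le\mu(b\setminus b^{i-1})/\eta$.

It follows that $\mu(b\setminus b^N)<\eta^{D-|S(b)|}\mu(b)\le\mu(b)$, so $b^N$ is nonempty. Since $b$ is a product, induction shows that whether a term of $b$ lies in $b^i$ does not depend on its values in coordinates $1,\dots,i$. Hence $b^N=b$.

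Put $V^i=\bigcup_bb^i$, so that $V^0=U_t$ and $V^N=U$. Let $\nu^i$ be the erasure measure that keeps coordinates $1,\dots,i$ with probability $\kappa\sigma$ and the others with probability $\sigma$. We claim that
$$\nu^i(V^i)\le\nu^{i-1}(V^{i-1}).\tag{5}$$
The two measures differ only in coordinate $i$. Fix all the other coordinates, and let $W,J\subseteq\Omega_i\cup\{*\}$ be the sections of $V^{i-1}$ and $V^i$, respectively.

If a box with $i\notin S(b)$ contributes to either section, then both sections are the whole set and have probability one.

Otherwise neither section contains $*$, and $J$ is a union of intervals $I$ satisfying $\pi_i(I\setminus W)\le\eta\,\pi_i(I)$. Choose a minimal subfamily of these intervals that covers $J$. No element belongs to more than two of them, so
$$\pi_i(J\setminus W)\le\sum_I\pi_i(I\setminus W)\le\frac{\eta}{1-\eta}\sum_I\pi_i(I\cap W)\le\frac{2\eta}{1-\eta}\,\pi_i(W).$$
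Thus $\kappa\sigma\,\pi_i(J)\le\sigma\,\pi_i(W)$, which proves (5).

Chaining (5) and applying Lemma 2(b) gives $\mu_\sigma(U_t)\ge\mu_{\kappa\sigma}(U)\ge\kappa^D\mu_\sigma(U)$. ∎

For large tolerances we need a separate estimate. We use the fact that the uncentered Hardy–Littlewood maximal operator has norm $1+\sqrt2<\sqrt6$ on $L^2(\mathbb R)$ (Grafakos and Montgomery-Smith 1997).

**Lemma 8.** *The union $U$ of any $(D,\epsilon)$-family satisfies $\mathrm{pur}(U)\ge(1-\epsilon)^2\,7^{-D}$.*

*Proof.* We work on $[0,1]^N$. Let $\mathbb E_i$ average over coordinate $i$. Let $\mathcal M_i$ take the supremum of the averages over subintervals containing $x_i$, with the other coordinates fixed. Define
$$F_0=\mathbf 1_{\Gamma\cap U},\qquad F_i=\max\{\mathbb E_iF_{i-1},\ 7^{-1/2}\mathcal M_iF_{i-1}\}.$$
Put $u=\mathbb E_iF_{i-1}$ and $z=\mathcal M_i|F_{i-1}-u|$. Then $\mathcal M_iF_{i-1}\le u+z$, and $(u+z)^2\le7(u^2+z^2/6)$ by Cauchy–Schwarz. Hence $F_i^2\le u^2+z^2/6$, and
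$$\mathbb E_i[F_i^2]\le u^2+\mathbb E_i[(F_{i-1}-u)^2]=\mathbb E_i[F_{i-1}^2].$$
Therefore $\int F_N^2\le\int F_0^2=\mathrm{Vol}(\Gamma\cap U)$.

Now let $x\in b\in\mathcal B$. At step $i$, bound $F_i$ from below by $7^{-1/2}$ times the average over $I_i$ if $i\in S(b)$, and by the full average otherwise. This gives $F_N(x)\ge7^{-D/2}\,\mathrm{pur}(b)\ge7^{-D/2}(1-\epsilon)$. Squaring and integrating over $U$ proves the lemma. ∎

**Theorem 9 (Dimension-free global purity).** *Let $D\ge2$ and $0<\epsilon\le1/2$. In every dimension, the union $U$ of any $(D,\epsilon)$-family satisfies*
$$\mathrm{err}(U)\le72\,D\epsilon^{1/D}\qquad\text{and}\qquad\mathrm{pur}(U)\ge\exp\big(-120\,D\epsilon^{1/D}\big).$$

*Proof.* Take $s=\sigma=1-\frac4{3D}$. The quantity $(1-\frac4{3D})^D$ increases with $D$, so $s^{-D}\le9$.

For $t>\epsilon$, we have $1-\kappa^D\le D(1-\kappa)\le2D\eta$. Lemmas 7 and 2(b) therefore give
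$$\mu_s(U\setminus U_t)\le2D(\epsilon/t)^{1/D}\mu(U).$$
This also holds, trivially, for $0<t\le\epsilon$. Since $0\le g\le1$,
$$\int_Ug^{1-s}d\mu_s=\int_0^1(1-s)t^{-s}\mu_s(U\setminus U_t)\,dt\le2D\epsilon^{1/D}\,\frac{1-s}{1-s-1/D}\,\mu(U)=8D\epsilon^{1/D}\mu(U).$$
The first inequality now follows from (2).

For the second, write $\theta=\epsilon^{1/D}$ and $z=D\theta$. We distinguish three cases.

*Case 1: $z\le1/144$.* Since $1-x\ge4^{-x}$ on $[0,1/2]$, the first inequality gives $\mathrm{pur}(U)\ge4^{-72z}\ge e^{-100z}$.

*Case 2: $z>1/144$ and $\theta\le1/16$.* Take $t=8^{-D}$, so that $\eta=8\theta\le1/2$. Apply (3) with $s=\sigma=1/2$ to the terms of error at most $t$. It gives
$$\int_{U_t}\phi\,d\mu\le2^{-D/2}\mu(U_t)\le\tfrac12\mu(U_t).$$
Lemma 7 with $\sigma=1$ then yields $\mathrm{pur}(U)\ge\kappa^D/2$. Convexity of $\ln\frac{1+\eta}{1-\eta}$ on $[0,1/2]$ gives $\kappa\ge9^{-\eta}$, so $\kappa^D\ge e^{-18z}$. Also $1/2\ge e^{-100z}$. Hence $\mathrm{pur}(U)\ge e^{-118z}$.

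*Case 3: $\theta>1/16$.* Lemma 8 gives $\mathrm{pur}(U)\ge7^{-D}/4\ge14^{-D}\ge e^{-43z}$. ∎

Theorem 9 also holds for any product distribution on $\mathbb R^N$, because coordinatewise quantile maps pull boxes back to boxes of no larger width.

Depth one behaves differently: $1-P_1(\epsilon)=\Theta(\epsilon\ln(1/\epsilon))$ as $\epsilon\to0$. Theorem 5(c) gives the lower bound. For the upper bound, merge the boxes that constrain the same coordinate. A minimal subcover overlaps at most twice, so each merged set has error at most $2\epsilon$. These sets are terms of width one over alphabets with at most two letters, and (3) applies with $s=\sigma=1/\ln(1/(2\epsilon))$.

### Tightness

Theorem 9 allows arbitrary preimages in arbitrary dimension. Its rate is already attained by one neuron with $D$ inputs. Let $\gamma_0$ denote Euler's constant.

**Theorem 10 (A single neuron).** *Let $D\ge2$, $\epsilon\in(0,1)$ and $\Gamma=\{x\in[0,1]^D:\sum_ix_i\le1/4\}$. There is a $(D,\epsilon)$-family of leaves of depth $D$ whose union has purity less than*
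$$\exp\big(-e^{-\gamma_0}(D!\,\epsilon)^{1/D}\big)\ \le\ \exp\big(-\tfrac15D\epsilon^{1/D}\big).$$

*Proof.* Put $h=(D!\,\epsilon)^{1/D}$ and $G(a)=(\prod_ia_i)^{1/D}$, and consider the open set
$$W=\Big\{a\in(0,\infty)^D:\ \sum_ia_i-hG(a)<\tfrac14\Big\}.$$
The inequality of arithmetic and geometric means gives $h\le(D+1)/2\le3D/4$ and $G(a)\le\sum_ia_i/D$. Thus $hG(a)\le\frac34\sum_ia_i$, and $W\subset(0,1)^D$.

For $a\in W$, the box $[0,a]=\prod_i[0,a_i]$ is a leaf of depth $D$. Its incorrect points have the form $a-v$ with $v\ge0$ and $\sum_iv_i<hG(a)$. Their volume is at most $(hG(a))^D/D!=\epsilon\,\mathrm{Vol}([0,a])$, so the box has error at most $\epsilon$.

Let $w$ be uniform on the simplex $\{w\ge0:\sum_iw_i=1\}$. Integrating along rays and applying Jensen's inequality,
$$\frac{\mathrm{Vol}(W)}{\mathrm{Vol}(\Gamma)}=\mathbb E\big[(1-hG(w))^{-D}\big]>\exp\big(hD\,\mathbb E\,G(w)\big).$$
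Let $X_1,\dots,X_D$ be independent standard exponential variables. Then $X/\sum_iX_i$ has the law of $w$ and is independent of $\sum_iX_i$. Hence
$$D\,\mathbb E\,G(w)=\mathbb E\,G(X)\ge e^{\mathbb E\ln X_1}=e^{-\gamma_0}.$$

The boxes $[0,a]$ with rational $a\in W$ cover $W$. Finitely many of them therefore have a union of volume greater than $\exp(e^{-\gamma_0}h)\,\mathrm{Vol}(\Gamma)$, which proves the first bound. The second follows from $(D!)^{1/D}\ge D/e$ and $e^{-1-\gamma_0}>1/5$. ∎

Compact outputs do no better than the union bound until they reach this rate.

**Corollary 11.** *Fix $D\ge2$, and let $0<\epsilon\le1/D!$. The worst-case error of the union of a $(D,\epsilon)$-family with at most $m$ boxes is $\Theta_D(\min\{m\epsilon,\epsilon^{1/D}\})$.*

*Proof.* The upper bound follows from the union bound and Theorem 9.

For the lower bound, put $h=(D!\,\epsilon)^{1/D}/2\le1/2$ and $\Gamma=\{x\in[0,1]^D:\sum_ix_i\le3D/4-h\}$. Consider the corners
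$$a=(3/4,\dots,3/4)+hz,\qquad z\in\mathbb Z^D,\quad\sum_iz_i=0,\quad|z_i|\le\frac1{4Dh}\ \text{ for }i<D.$$
There are at least $(4Dh)^{1-D}$ of them, all in $[1/2,1]^D$. The incorrect part of $[0,a]$ is a simplex of volume $h^D/D!=2^{-D}\epsilon$, so this box has error at most $\epsilon$.

These simplices lie in the disjoint cubes $\prod_i(a_i-h,a_i]$. Taking $m$ of the boxes, or all of them if there are fewer, gives error at least $2^{-D}\epsilon\min\{m,(4Dh)^{1-D}\}$. Finally, $\epsilon h^{1-D}=\Theta_D(\epsilon^{1/D})$. ∎

## 4 Numerical Evaluation

We evaluate the bounds at the settings of Marzari et al. (2025): depth $D=5$, required leaf purity $R=0.995$, and confidence parameter $\delta=0.001$. All values below are computed from the formulas above.

| Leaf error | $N$ | Leaves | Union error in Theorem 5(c) | Upper bound $Q$ |
|---|---|---|---|---|
| $2^{-8}$ | 13 | 1,287 | 18.1% | 70.6% |
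| $2^{-11}$ | 16 | 4,368 | 6.9% | 31.6% |
| $2^{-17}$ | 22 | 26,334 | 0.63% | 3.15% |
| $2^{-22}$ | 27 | 80,730 | 0.06% | 0.31% |

*Table 1: Midpoint leaves of depth five. Every leaf in every row has purity above $R$.*

**What does the filter of `RF-ProVe` certify?** The coverage theorem of Marzari et al. (2025) also asserts that the returned union has error at most $1-R$. The last step of its proof adds volumes over the boxes, which requires them to be disjoint. Table 1 shows that this inference fails, even when the preimage is a union of large cubes and the splits are aligned with the grid. In the first row every leaf has error below $0.4\%$, while the union has error $1287/7099>18\%$.

The resampling test does not remove the problem. Suppose that each leaf in the second row is tested on $\lceil\ln\delta/\ln R\rceil=1379$ fresh points. The leaves pass independently, each with probability about $0.51$, and every accepted leaf adds its own incorrect cube of volume $2^{-16}$. By Hoeffding's inequality, the returned error exceeds $3\%$ except with probability below $10^{-12}$.

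These are worst-case candidate sets. We do not claim that training typically produces them, and they do not contradict the small errors measured on the original benchmarks.

**How small must the leaf tolerance be?** Suppose that we want global error at most $0.5\%$ for every forest size. With midpoint splits, Table 1 shows that tolerance $2^{-22}$ suffices and $2^{-17}$ does not. With unrestricted thresholds, Theorem 10 requires $\epsilon<5\cdot10^{-13}$. At $\epsilon=0.005$, it gives a union with error above $39\%$. Tightening the test on whole leaves is therefore an expensive way to certify a large forest.

**Resampling the uncovered part.** An elementary change avoids this cost. Process the $m$ candidates in order, and let $V$ be the union accepted so far. Skip a box $b$ if $b\setminus V$ has volume zero. Otherwise, accept it if and only if $n=\lceil\ln(\delta/m)/\ln R\rceil$ fresh uniform points of $b\setminus V$ are all positive.

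Conditionally on the past, a part $b\setminus V$ of purity below $R$ passes with probability at most $R^n\le\delta/m$. The accepted parts partition the output, so its error is at most $1-R$ with probability at least $1-\delta$. Every candidate contained in $\Gamma$ is still covered, and the output is still a list of overlapping boxes. For $m=32000$, the test uses $3448$ network evaluations per leaf. Rejection sampling from $b\setminus V$ needs no further evaluations, although it is slow when that part is small.

## 5 Discussion

Certificates for the leaves of a forest do yield a guarantee for their union, in any dimension and for any number of trees. With arbitrary splits, global error $\alpha\in(0,1/2]$ requires, and is ensured by, a leaf tolerance of the form $(\Theta(\alpha/D))^D$. With midpoint splits, the transition occurs at $2^{-D}$. The choice of split points thus changes what a local certificate is worth.

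We have not determined the best constant in the exponent of $P_D(\epsilon)$, which lies between $1/5$ and $120$, nor closed the factor $O(\sqrt D)$ in Theorem 5. It would also be useful to find the sharp rate for thresholds on a fixed grid, and to identify conditions on training that exclude the worst-case overlaps.

## References

Grafakos, L.; and Montgomery-Smith, S. 1997. Best constants for uncentred maximal functions. *Bulletin of the London Mathematical Society* 29(1): 60–64.

Hagelstein, P.; and Parissis, I. 2014. Solyanik estimates in harmonic analysis. arXiv:1310.3771.

Huang, K. 2026. Sharp Solyanik estimates for discrete and ergodic Hardy–Littlewood maximal operators. arXiv:2610.41156.

Kotha, S.; Brix, C.; Kolter, J. Z.; Dvijotham, K.; and Zhang, H. 2023. Provably bounding neural network preimages. In *NeurIPS*.

Lovett, S.; Wu, K.; and Zhang, J. 2020. Decision list compression by mild random restrictions. In *STOC*. arXiv:1909.10658.

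MacWilliams, F. J.; and Sloane, N. J. A. 1977. *The Theory of Error-Correcting Codes*. North-Holland.

Marzari, L.; Bicego, M.; Cicalese, F.; and Farinelli, A. 2025. On the probabilistic learnability of compact neural network preimage bounds. arXiv:2511.11656.

Marzari, L.; Corsi, D.; Cicalese, F.; and Farinelli, A. 2023. The #DNN-Verification problem: Counting unsafe inputs for deep neural networks. In *IJCAI*.

Marzari, L.; Corsi, D.; Marchesini, E.; Farinelli, A.; and Cicalese, F. 2024. Enumerating safe regions in deep neural networks with provable probabilistic guarantees. In *AAAI*.

Mukherjee, M. 2026. A sharp covering theorem and Solyanik estimates for Euclidean balls. arXiv:2609.07880.

Rossman, B. 2021. Shrinkage of decision lists and DNF formulas. In *ITCS*. arXiv:2012.05132.

Solyanik, A. A. 1993. On halo functions for differentiation bases. *Mathematical Notes* 54(5–6): 1241–1245.

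Wilks, S. S. 1942. Statistical prediction with special reference to the problem of tolerance limits. *Annals of Mathematical Statistics* 13(4): 400–409.

Zhang, X.; Wang, B.; and Kwiatkowska, M. 2024. Provable preimage under-approximation for neural networks. In *TACAS*.
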